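# Maximum Likelihood Degree of Multinomial Mixtures with Two Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood equations of a mixture model have many solutions, and their number for generic data is called the maximum likelihood degree. For a mixture of two multinomial distributions, this number has been known only in finitely many nontrivial cases, by machine computation. In this paper, we determine it for every number $L$ of categories and every number $M$ of trials, in terms of the regions of two real hyperplane arrangements. For $M=2$, the case of symmetric matrices of rank two, it equals $(\mathrm{Fub}_L-1)/2$, where $\mathrm{Fub}_L$ counts the ordered partitions of an $L$-element set. For $L=2$, the case of binomial mixtures, it is an explicit sum of Euler's totients. For each fixed $L$ it has exact order $M^{L^2}$.

***Keywords***: maximum likelihood degree, multinomial mixtures, Euler obstruction, hyperplane arrangements

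## 1 Introduction

A multinomial mixture describes counts drawn from a population that consists of several unobserved groups. The simplest example is a gambler who secretly picks one of two biased coins and tosses it $M$ times. For a single multinomial distribution the likelihood has one critical point. For a mixture it has many, and certifying a global maximum by algebraic methods requires finding all of them. Their number over $\mathbb C$ is the maximum likelihood degree (ML degree) [2, 3].

Hoşten, Khetan and Sturmfels [3] computed the ML degrees of the smallest mixture models in 2005, and finding formulas for whole families of such models has been an open problem since then [3, 4, 5]. Rodriguez and Wang [7] treated rectangular matrices of rank two. For multinomial mixtures, tables have been obtained by numerical methods [5, 6], but to our knowledge no formula has been proved, even for two coins or for two trials. One difficulty is that the model is singular where its components coincide, so that Huh's formula for smooth models [9] does not apply.

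T. Watanabe and S. Watanabe [1] analyzed the same singularity in order to find the Bayesian generalization error. They replace probabilities by moments, reduce the higher moments by a second-order linear recurrence, and take the mean of the two components as a coordinate.

In this paper, we apply these three steps to the likelihood equations and obtain the ML degree of every two-component multinomial mixture. Section 2 defines the ML degree, and Section 3 describes the model. Section 4 reviews earlier results. The main theorem is stated in Section 5 and proved in Section 6. Section 7 derives the growth in the number of trials, and Section 8 concludes.

## 2 Maximum likelihood estimation

Let $D$ be a finite set, and consider a **probability model** $(p_x)_{x\in D}$ given by polynomials in a parameter. If the value $x$ is observed $u_x$ times, the **log likelihood** is
$$\ell_u(p)=\sum_{x\in D}u_x\log p_x .$$
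The **model variety** $V$ is the Zariski closure of the model in $\{p\in\mathbb C^D:\sum_xp_x=1\}$. It is irreducible. Put $X=V\cap(\mathbb C^*)^D$. The **ML degree** is the number of zeros of $d\ell_u$ on the smooth locus of $X$, for generic $u$.

We write $\chi$ for the **Euler characteristic** with compact supports. The **Euler integral** of a constructible function $f$ on $Z$ is $\int_Zf\,d\chi=\sum_jj\,\chi(f^{-1}(j))$. Let $\mathrm{Eu}_X$ be MacPherson's **local Euler obstruction** [12]. For every irreducible closed subvariety $X$ of $(\mathbb C^*)^D$, it is known that
$$\text{ML degree}=(-1)^{\dim X}\int_X\mathrm{Eu}_X\,d\chi. \tag{2.1}$$
This follows from the index theorem of Franecki and Kapranov [10]; see [7, 11]. The smooth case is the formula of [9].

## 3 Multinomial Mixtures

### 3.1 Multinomial Distribution

Fix integers $L,M\ge2$. For $m\geq1$ let
$$D_m=\{x\in\mathbb Z_{\ge0}^m:x_1+\dots+x_m=M\},\qquad D=D_L .$$
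We use multi-index notation. The **multinomial distribution** with probability vector $b$ is $\mathrm{Mul}_L(x|b)=\frac{M!}{x!}b^x$ for $x\in D$.

We identify $p\in\mathbb C^D$ with the form $F(z)=\sum_xp_xz^x$, and $b\in\mathbb C^L$ with the linear form $\sum_\ell b_\ell z_\ell$. The multinomial distribution is then the form $b^M$, and $\sum_x p_x=F(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$.

### 3.2 Multinomial Mixtures

The **multinomial mixture with two components** is
$$p_x=a\,\mathrm{Mul}_L(x|b)+(1-a)\,\mathrm{Mul}_L(x|c),\qquad 0\le a\le1. \tag{3.1}$$
We denote its ML degree by $\mathrm{ML}(L,M)$.

Its model variety $V$ is the affine chart $F(\mathbf 1)\ne0$ of the **secant variety** of the Veronese variety $\{[b^M]\}$. Thus $X$ consists of the points $[F]$ of the secant variety for which $F(\mathbf 1)$ and all coefficients of $F$ are nonzero.

For $M=2$, the variety $V$ is defined by the condition that the symmetric matrix with diagonal entries $2p_{ii}$ and off-diagonal entries $p_{ij}$ has rank at most two. For $L=2$ it is defined by the same rank condition on a Hankel matrix.

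## 4 Previous Studies

The first values were found by symbolic and numerical computation.

**Theorem 4.1 (ML degrees of small mixtures [3, 5]).** $\mathrm{ML}(2,4)=12$. For $L=3,4,5,6$, the values of $\mathrm{ML}(L,2)$ are $6,\ 37,\ 270,\ 2341$.

Sturmfels and Telen [6] studied the model as a variety of low rank symmetric tensors and obtained further values numerically. None of these computations is used in our proofs. A formula for an infinite family is known for a neighboring model.

**Theorem 4.2 (ML degree of rectangular matrices of rank two [7]).** For $n\ge3$, the model of $3\times n$ matrices of rank at most two has ML degree $2^{n+1}-6$.

The paper [7] also gives a recursion for more rows. We take from it the plan of evaluating (2.1) stratum by stratum. The next result transfers ML degrees between ranks.

**Theorem 4.3 (ML duality for symmetric matrices [8]).** In the coordinates of Section 3.2, the models of symmetric $L\times L$ matrices of rank at most $r$ and of rank at most $L-r+1$ have the same ML degree.

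On the Bayesian side, [1] shows that the real log canonical threshold of (3.1), at a single multinomial distribution with positive probabilities and for a positive bounded prior, is $\frac{L-1}2+\min(\frac12,\frac{L-1}4)$. That paper does not consider the likelihood equations.

## 5 Main Theorem

We define two sequences, both depending on $M$.

- Let $M\rho_m$ be the number of pieces into which the hyperplanes $\theta\cdot x=j$ ($x\in D_m$, $j\in\mathbb Z$) cut the cube $(0,1)^m$.
- Let $\beta_m$ be the number of bounded regions into which the hyperplanes $\theta\cdot x=0$ ($x\in D_m$) cut the affine space $\{\theta\in\mathbb R^m:\theta_m=1\}$.

In particular $\rho_1=\beta_1=1$ and $\beta_2=M-1$. Lemma 6.5 expresses both sequences as finite sums.

**Theorem 5.1 (Main Theorem).** The ML degree of the multinomial mixture with two components is as follows.

1. If $M=2$, then
$$\mathrm{ML}(L,2)=\frac{\mathrm{Fub}_L-1}{2},\qquad\text{where }\sum_{L\ge0}\mathrm{Fub}_L\frac{z^L}{L!}=\frac1{2-e^z}. \tag{5.1}$$

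2. If $M\ge3$, then
$$\begin{aligned}\mathrm{ML}(L,M)={}&\sum_{j=1}^L(-1)^{L-j}\left\{(M-1)\binom L{j-1}+\binom Lj\right\}\rho_j\\&-\sum_{j=1}^L\binom L{j-1}\left\{\frac{M-1}2\rho_j+\beta_j\right\}-\frac M2\rho_L+(-1)^L\Bigl(E-\frac12\Bigr),\end{aligned} \tag{5.2}$$
where
$$E=\frac{M-1}{M}\left\{(1-M)^{L-1}-1\right\}+\frac32\left\{1+(-1)^L\right\}. \tag{5.3}$$

3. In particular, for binomial mixtures with $M\ge3$,
$$\mathrm{ML}(2,M)=\frac M2\left\{\sum_{d=1}^M(M+1-d)\,\phi(d)-9\right\}+4, \tag{5.4}$$
where $\phi$ is Euler's totient function.

By Theorem 4.3, Eq. (5.1) is also the ML degree of the hypersurface of singular symmetric $L\times L$ matrices. The first values, which contain those of Theorem 4.1, are as follows.

| $L$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\mathrm{ML}(L,2)$ | 6 | 37 | 270 | 2341 | 23646 | 272917 |

| $M$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
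|---|---|---|---|---|---|---|---|---|---|---|
| $\mathrm{ML}(2,M)$ | 1 | 12 | 39 | 82 | 158 | 268 | 427 | 634 | 928 | 1288 |

For $M=3$ one finds $(\rho_1,\rho_2,\rho_3)=(1,7,103)$ and $(\beta_1,\beta_2,\beta_3)=(1,2,16)$, which gives $\mathrm{ML}(3,3)=121$.

## 6 Proof of the Main Theorem

### 6.1 Properties of the Euler characteristics and the Euler obstructions

We use the following known facts.

**Lemma 6.1.**

1. $\chi$ is additive and multiplicative on semialgebraic sets. We have $\chi(\mathbb C^*)=\chi(S^1)=0$ and $\chi(\mathbb P^{j-1})=j$. An open convex polytope in $\mathbb R^j$ has $\chi=(-1)^j$.
2. For a morphism $f:Z\to Z'$ of complex varieties, $\chi(Z)=\int_{Z'}\chi(f^{-1}(z))\,d\chi(z)$. The same holds for its restriction to constructible subsets [12].
3. The Euler obstruction equals $1$ at smooth points. It is preserved by local isomorphisms and by taking the product with a smooth variety [12].
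4. At the vertex of the affine cone over a smooth projective variety $Y$, the Euler obstruction is $\chi(Y\setminus H)$, where $H$ is a generic hyperplane [13].
5. Let $g$ be a Laurent polynomial in $j$ variables with prescribed monomials and generic coefficients, and let $v$ be the volume of its Newton polytope. Then $\chi\{w\in(\mathbb C^*)^j:g(w)\ne0\}=(-1)^jj!\,v$ [14].

### 6.2 The normal form of the model variety

Put $L'=L-1$. Let $Y$ be the closure of the set of projective points $[w^\alpha]_{2\le|\alpha|\le M}$, where $w\in\mathbb C^{L'}\setminus\{0\}$. Let $\widehat Y$ be its affine cone.

The next proof carries out the reduction of [1, Sections 6.3–6.5] as a change of coordinates on the whole ambient space. The resulting toric chart is also known from the theory of secant cumulants [16, 17].

**Lemma 6.2.** There is an isomorphism $V\cong\mathbb C^{L'}\times\widehat Y$ under which the forms $b^M$ correspond to $\mathbb C^{L'}\times\{0\}$.

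*Proof.* A form with $F(\mathbf 1)=1$ can be written uniquely as
$$F=\sum_{\alpha\in\mathbb Z_{\ge0}^{L'},\ |\alpha|\le M}\frac{M!}{\alpha!\,(M-|\alpha|)!}\;y_\alpha\,z_L^{M-|\alpha|}\prod_{\ell\le L'}(z_\ell-z_L)^{\alpha_\ell},\qquad y_0=1 .$$
On the model, $y_\alpha=ab^\alpha+(1-a)c^\alpha$, where only the first $L'$ coordinates of $b$ and $c$ occur. Letting $(a,b,c)$ range over $\mathbb C^{1+2L'}$ does not change the Zariski closure.

Let $\delta$ be the vector of the $y_\alpha$ with $|\alpha|=1$. Define the central moments
$$\mu_\alpha=\sum_{\gamma\le\alpha}\binom\alpha\gamma(-\delta)^{\alpha-\gamma}y_\gamma .$$
On the model put $v=b-c$. Then $b=\delta+(1-a)v$ and $c=\delta-av$, so $(a,\delta,v)$ are free parameters, and
$$\mu_\alpha=h_{|\alpha|}v^\alpha,\qquad h_j=a(1-a)^j+(1-a)(-a)^j .$$
With $s=1-2a$ and $t=a(1-a)$, we have $h_0=1$, $h_1=0$, and the recurrence $h_j=sh_{j-1}+th_{j-2}$. Substituting the recurrence repeatedly into its first term gives
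$$h_j=\sum_{i=2}^jts^{i-2}h_{j-i}\qquad(j\ge2). \tag{6.1}$$

List the indices of $\alpha$ with multiplicity in increasing order, and let $\alpha[i]$ be the multi-index formed by the first $i$ of them. For $|\alpha|\ge2$, define recursively
$$\kappa_\alpha=\mu_\alpha-\sum_{i=2}^{|\alpha|-1}\kappa_{\alpha[i]}\,\mu_{\alpha-\alpha[i]} .$$
Each $\kappa_\alpha$ is $y_\alpha$ plus a polynomial in moments of lower order. Hence $y\mapsto(\delta,\kappa)$ is a polynomial automorphism of the ambient affine space.

By (6.1) and induction, on the model
$$\kappa_\alpha=ts^{|\alpha|-2}v^\alpha=(t/s^2)(sv)^\alpha\qquad(s\ne0).$$
The map $(a,v)\mapsto(t/s^2,sv)$ has dense image in $\mathbb C\times\mathbb C^{L'}$. Therefore the closure of the model is $\mathbb C^{L'}\times\widehat Y$. Finally, $\kappa=0$ holds exactly when $y_\alpha=\delta^\alpha$ for all $\alpha$. ∎

The following computation is an instance of the volume method for toric varieties [20].

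**Lemma 6.3.** Let $X_1\subset X$ be the set of points $[b^M]$. Then $\mathrm{Eu}_X=1$ outside $X_1$. Moreover:

1. If $M=2$, then $\dim X=2L-2$, and $\mathrm{Eu}_X=\frac12\{1+(-1)^L\}$ on $X_1$.
2. If $M\ge3$, then $\dim X=2L-1$, and $\mathrm{Eu}_X=E$ on $X_1$.

*Proof.* For $M=2$, $Y$ is the quadratic Veronese embedding of $\mathbb P^{L'-1}$. For $M\ge3$, consider the closure of $\{([1:w],[w])\}$ in $\mathbb P^{L'}\times\mathbb P^{L'-1}$, which is the blow-up of $\mathbb P^{L'}$ at a point. The monomials of bidegree $(M-2,2)$ embed it, and they restrict to exactly the $w^\alpha$ with $2\le|\alpha|\le M$. So $Y$ is this blow-up.

In both cases $Y$ is smooth. Lemmas 6.1 and 6.2 give the dimensions, the value $1$ outside $X_1$, and the value $\chi(Y\setminus H)$ on $X_1$.

The hyperplane $H$ corresponds to a generic polynomial $g(w)$ with terms of degrees $2,\dots,M$. For $M\ge3$, the variety $Y$ is the disjoint union of $\mathbb C^{L'}\setminus\{0\}$, the exceptional divisor, and the hyperplane at infinity. On these three parts, $H$ is defined by $g$, by its quadratic part, and by its part of degree $M$, respectively. We split each part according to which $j$ coordinates of $w$ are nonzero and apply Lemma 6.1(5):
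$$\chi(Y\setminus H)=\sum_{j=1}^{L'}\binom{L'}j\left\{(-1)^j(M^j-2^j)+(-2)^{j-1}+(-M)^{j-1}\right\}=E .$$
For $M=2$ only the term $(-2)^{j-1}$ occurs, and the sum is $\frac12\{1+(-1)^L\}$. ∎

### 6.3 Properties of the hyperplane arrangements

Let $T=\{[b]\in\mathbb P^{L-1}:b_1\cdots b_L\ne0\}$, so that $\chi(T)=0$. For a vector $r$, let $k(r)$ be the number of distinct values among its coordinates.

**Lemma 6.4.**

1. For $\lambda\in\mathbb C^L\setminus\{0\}$, the set $H_\lambda=\{[b]\in T:\sum_\ell\lambda_\ell b_\ell=0\}$ has $\chi=(-1)^L$ if all $\lambda_\ell\ne0$, and $\chi=0$ otherwise.
2. Let $r\in\mathbb C^L$ be nonconstant. Let $\lambda^1,\dots,\lambda^\nu$ ($\nu\ge1$) be pairwise nonproportional vectors in the span of $\mathbf 1$ and $r$, none having a zero coordinate. Then
$$\chi\Bigl(T\setminus\bigcup_iH_{\lambda^i}\Bigr)=(-1)^{L-1}\{(\nu-1)k(r)-(\nu-2)\}. \tag{6.2}$$

*Proof.* (1) If $\lambda_\ell=0$, the coordinate $b_\ell$ is free, so $H_\lambda$ is empty or has a factor $\mathbb C^*$. Suppose that all $\lambda_\ell\neq0$. For $L=2$, $H_\lambda$ is a point. For $L\ge3$, forgetting $b_L$ identifies $H_\lambda$ with the complement of such a hyperplane in the torus with $L-1$ coordinates. The claim follows by induction.

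(2) The sets $H_\lambda$, with $\lambda$ in the span of $\mathbf 1$ and $r$, form a pencil indexed by $\mathbb P^1$. Any two members meet in $\Lambda=H_{\mathbf 1}\cap H_r$, and each point of $T\setminus\Lambda$ lies on exactly one member. Exactly $k(r)$ members have a zero coefficient. By (1) and Lemma 6.1(2),
$$0=\chi(T)=\chi(\Lambda)+(-1)^L(2-k(r))-2\chi(\Lambda).$$
Thus $\chi(\Lambda)=(-1)^{L-1}(k(r)-2)$. The left side of (6.2) equals $-\chi(\Lambda)-\nu\{(-1)^L-\chi(\Lambda)\}$, which gives the result. ∎

Next we define
$$A_m=\{r\in(\mathbb C^*)^m:r^x\ne1\ \ \forall x\in D_m\},\qquad A'_m=\{[r]\in\mathbb P^{m-1}:r\cdot x\ne0\ \ \forall x\in D_m\},$$
$$\tilde\rho_m=\sum_{j=1}^m\binom m{j-1}\rho_j,\qquad\tilde\beta_m=\sum_{j=1}^m\binom m{j-1}\beta_j .$$
Part 1 of the next lemma is a case of the classical region counts [15, 18].

**Lemma 6.5.**

1. $\chi(A_m)=(-1)^mM\rho_m$ and $\chi(A'_m)=(-1)^{m-1}\beta_m$. Moreover,
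$$M\rho_m=\sum_{\substack{S\subset D_m\\ \operatorname{rank}S=m}}(-1)^{|S|-m}\,[\mathbb Z^m:\mathbb ZS],\qquad\beta_m=\sum_{S\subset D_m}(-1)^{|S|-m}\operatorname{rank}S .$$
2. $\int_{A_m}k\,d\chi=(-1)^mM\tilde\rho_m$ and $\int_{A'_m}k\,d\chi=(-1)^{m-1}\tilde\beta_m$.

*Proof.* (1) For $S\subset D_m$, the group $G_S=\{r:r^x=1\ \forall x\in S\}$ is the product of a finite group and a torus of dimension $m-\operatorname{rank}S$. Both $G_S$ and $G_S\cap(S^1)^m$ have $\chi=[\mathbb Z^m:\mathbb ZS]$ if $\operatorname{rank}S=m$, and $\chi=0$ otherwise. By inclusion and exclusion,
$$\chi(A_m)=\sum_S(-1)^{|S|}\chi(G_S)=\chi(A_m\cap(S^1)^m).$$
On $A_m$ no coordinate equals $1$. Hence $r_\ell=e^{2\pi i\theta_\ell}$ identifies $A_m\cap(S^1)^m$ with the union of the $M\rho_m$ open convex pieces of the cube. This proves both statements on $\rho_m$.

Similarly, $\chi(A'_m)=\sum_S(-1)^{|S|}(m-\operatorname{rank}S)$. In the chart $r_m=1$, the set $A'_m$ is the complexified complement of a real affine arrangement, which is essential because it contains the coordinate hyperplanes. By Zaslavsky's theorem [15], its Euler characteristic is $(-1)^{m-1}$ times the number of bounded regions.

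(2) We have
$$k(r)=\sum_{\emptyset\ne I\subset\{1,\dots,m\}}(-1)^{|I|-1}\,\mathbb 1\{r\text{ is constant on }I\},$$
since the nonempty subsets of each level set of $r$ contribute $1$ in total. Put $j=m-|I|+1$. Adding up the coordinates in $I$ maps $D_m$ onto $D_j$. So the locus in $A_m$ where $r$ is constant on $I$ is isomorphic to $A_j$, and likewise for $A'_m$. There are $\binom m{j-1}$ such sets $I$, and (1) completes the proof. ∎

**Lemma 6.6.**

1. $\rho_2=\sum_{d=1}^M(M+1-d)\phi(d)$.
2. If $M=2$, then $\tilde\beta_L=\mathrm{Fub}_L$.

*Proof.* (1) Consider the map $A_2\to\mathbb C^*$, $r\mapsto\omega=r_2/r_1$. Its fiber is the set of $r_1\in\mathbb C^*$ with $r_1^M\notin\{1,\omega^{-1},\dots,\omega^{-M}\}$. The fiber has $\chi=-Md$ if $\omega$ is a root of unity of order $d\le M$, and $\chi=-M(M+1)$ otherwise. Since $\chi(\mathbb C^*)=0$, we obtain $\chi(A_2)=M\sum_{d\le M}\phi(d)(M+1-d)$.

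(2) For $M=2$, the set $A'_L$ is defined by $r_i+r_j\ne0$ for all $i\le j$. Fix the partition of the indices into $k$ level sets of $r$. The corresponding locus is
$$\{[r]\in\mathbb P^{k-1}:r_i\ne0,\ r_i\ne\pm r_j\ (i\ne j)\}.$$
For $k\ge2$, forgetting the last coordinate has fibers $\mathbb C$ minus $2k-1$ points. By induction the locus has $\chi=(-2)^{k-1}(k-1)!$. Partitions into $k$ blocks have exponential generating function $(e^z-1)^k/k!$. Therefore Lemma 6.5(2) gives
$$\sum_{L\ge1}(-1)^{L-1}\tilde\beta_L\frac{z^L}{L!}=\sum_{k\ge1}(-2)^{k-1}(e^z-1)^k=\frac{e^z-1}{2e^z-1}.$$
Replacing $z$ by $-z$ and changing the sign yields $\sum_{L\geq1}\tilde\beta_Lz^L/L!=1/(2-e^z)-1$. ∎

The number $\rho_2+1$ is also known as the number of factors of length $M$ of Sturmian words [19].

### 6.4 Properties of the strata

**Lemma 6.7.** The secant variety consists of the points $[b^M]$, $[b^{M-1}c]$ and $[b^M-c^M]$, where $b$ and $c$ are linearly independent linear forms.

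1. If $M\ge3$, the three types are disjoint. A point of the second type determines $([b],[c])$, and a point of the third type determines the unordered pair $\{[b],[c]\}$.
2. If $M=2$, the last two types coincide, and $[bc]$ determines $\{[b],[c]\}$.

*Proof.* The Veronese variety is smooth, so its secant variety is the union of its secant lines and tangent lines. This gives the list.

The form $b^M-c^M$ has $M$ distinct linear factors. Unique factorization therefore proves everything except the statement on the third type. The first partial derivatives of $b^M-c^M$ span $\langle b^{M-1},c^{M-1}\rangle$. A combination of these two forms with both coefficients nonzero is squarefree. Since $M-1\ge2$, the only powers of linear forms in the span are the multiples of $b^{M-1}$ and of $c^{M-1}$. ∎

Let $X_2\subset X$ be the set of points of the second type. For $M\ge3$, let $X_3\subset X$ be the set of points of the third type for which neither $b$ nor $c$ has a zero coordinate. Let $X_4\subset X$ consist of the remaining points of the third type.

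**Lemma 6.8.** We have $\chi(X_1)=(-1)^{L-1}$. If $M=2$, then $\chi(X_2)=\frac12\{\tilde\beta_L+(-1)^L\}$. If $M\ge3$, then
$$\begin{aligned}\chi(X_2)&=\tilde\beta_L+(-1)^L,\\ \chi(X_3)&=-\tfrac12\{(M-1)\tilde\rho_L-(M-2)\rho_L+(-1)^L\},\\ \chi(X_4)&=-\sum_{m=1}^{L-1}(-1)^{L-m}\binom Lm\{(M-1)\tilde\rho_m+\rho_m\}.\end{aligned}$$

*Proof.* Since $X_1\cong T\setminus H_{\mathbf 1}$, the first claim follows from Lemma 6.4(1).

*The second type.* The coefficient of $z_\ell^M$ in $F=b^{M-1}c$ is $b_\ell^{M-1}c_\ell$. Hence $[b]\in T$, and we can write $c_\ell=r_\ell b_\ell$ with $r$ nonconstant. The coefficient of $z^x$ is then $\frac{(M-1)!}{x!}b^x(r\cdot x)$. Thus $[F]\in X$ if and only if
$$[r]\in A'_L\setminus\{[\mathbf 1]\},\qquad [b]\in T\setminus(H_{\mathbf 1}\cup H_r).$$
Such an $r$ has no zero coordinate. By (6.2) with $\nu=2$, the set of these pairs has Euler characteristic
$$(-1)^{L-1}\Bigl(\int_{A'_L}k\,d\chi-1\Bigr)=\tilde\beta_L+(-1)^L .$$
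By Lemma 6.7, it maps onto $X_2$ one to one if $M\ge3$, and two to one if $M=2$.

*The third type.* The coefficient of $z^x$ in $F=b^M-c^M$ is $\frac{M!}{x!}(b^x-c^x)$. If $b_i=c_j=0$, it vanishes for every $x$ with $x_i,x_j>0$. So for $[F]\in X$, at least one of $b,c$ has no zero coordinate. We call it $b$ and write $c_\ell=r_\ell b_\ell$, with $r\in\mathbb C^L$ nonconstant. All coefficients of $F$ are nonzero if and only if $r^x\ne1$ for all $x\in D$. Furthermore,
$$F(\mathbf 1)=\prod_{\zeta^M=1}\ \sum_{\ell=1}^L(1-\zeta r_\ell)b_\ell .$$
The $M$ vectors $\mathbf 1-\zeta r$ are pairwise nonproportional. They have no zero coordinate, because $r_\ell^M\ne1$. By (6.2) with $\nu=M$, for each such $r$ the admissible points $[b]$ form a set with Euler characteristic
$$(-1)^{L-1}\{(M-1)k(r)-(M-2)\}. \tag{6.3}$$
Given $[F]$ and $[b]$, the vector $r$ is determined up to an $M$-th root of unity. By Lemma 6.7, a point of $X_3$ therefore comes from exactly $2M$ pairs $([b],r)$, and a point of $X_4$ from exactly $M$ pairs.

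For $X_3$, the vector $r$ ranges over $A_L$ with the constant vectors removed. The constant vectors form a copy of $A_1$, which has $\chi=-M$, and on them the braces in (6.3) equal $1$. By Lemma 6.5,
$$2M\chi(X_3)=(-1)^{L-1}\left[(-1)^LM\{(M-1)\tilde\rho_L-(M-2)\rho_L\}+M\right].$$

For $X_4$, the support of $r$ has size $m$ with $1\le m\le L-1$. The condition $r^x\ne1$ is automatic unless $x$ is supported there. So the nonzero part $r'$ of $r$ ranges over $A_m$, and $k(r)=k(r')+1$. Hence
$$M\chi(X_4)=(-1)^{L-1}\sum_{m=1}^{L-1}\binom Lm(-1)^mM\{(M-1)\tilde\rho_m+\rho_m\}.$$
These are the stated values. ∎

### 6.5 Proof of the main theorem

*Proof of Theorem 5.1.* Let $M=2$. By (2.1) and Lemmas 6.3, 6.6(2) and 6.8,
$$\mathrm{ML}(L,2)=\frac{1+(-1)^L}2(-1)^{L-1}+\frac{\mathrm{Fub}_L+(-1)^L}2=\frac{\mathrm{Fub}_L-1}2 .$$

Let $M\ge3$. Then $\dim X$ is odd, so $\mathrm{ML}(L,M)=-E\chi(X_1)-\chi(X_2)-\chi(X_3)-\chi(X_4)$. We substitute Lemma 6.8, adding and subtracting the term $m=L$ in the sum for $X_4$:
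$$\begin{aligned}\mathrm{ML}(L,M)={}&\sum_{m=1}^L(-1)^{L-m}\binom Lm\{(M-1)\tilde\rho_m+\rho_m\}\\&-\frac{M-1}2\tilde\rho_L-\tilde\beta_L-\frac M2\rho_L+(-1)^L\Bigl(E-\frac12\Bigr).\end{aligned}$$
For $1\le j\le L$ we have $\sum_{m=j-1}^L(-1)^{L-m}\binom Lm\binom m{j-1}=0$. Moving the term $m=j-1$ to the other side shows that
$$\sum_{m=1}^L(-1)^{L-m}\binom Lm\tilde\rho_m=\sum_{j=1}^L(-1)^{L-j}\binom L{j-1}\rho_j .$$
This proves (5.2).

Finally, let $L=2$. Then $\rho_1=\beta_1=1$, $\beta_2=M-1$ and $E=4-M$, so (5.2) becomes $\frac M2(\rho_2-9)+4$. Lemma 6.6(1) gives (5.4). ∎

## 7 Growth due to the number of trials

The real log canonical threshold found in [1] does not depend on $M$. The ML degree of the same model does. For example, (5.4) and $\sum_{d\le j}\phi(d)\sim3j^2/\pi^2$ give
$$\mathrm{ML}(2,M)\sim\frac{M^4}{2\pi^2}.$$

**Theorem 7.1.** For each $L\ge2$ there are constants $c_L,C_L>0$ such that, for all sufficiently large $M$,
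$$c_LM^{L^2}\le\mathrm{ML}(L,M)\le C_LM^{L^2}.$$

*Proof.* We have $|D_m|=O(M^{m-1})$, so $O(M^m)$ of the hyperplanes $\theta\cdot x=j$ meet the cube. Since $N$ hyperplanes cut $\mathbb R^m$ into $O(N^m)$ regions, $M\rho_m=O(M^{m^2})$ and $\beta_m=O(M^{(m-1)^2})$. By (5.2),
$$\mathrm{ML}(L,M)=\frac{(L-1)M-L+2}2\,\rho_L+O\bigl(M^{(L-1)^2}\bigr).$$
It remains to bound $M\rho_L$ from below by a positive multiple of $M^{L^2}$.

Let $\theta$ be uniform on $(0,1)^L$, and let $U_x$ be the fractional part of $\theta\cdot x$. Any two distinct elements of $D$ are linearly independent, so the $U_x$ are uniform and pairwise independent. Each set $D^{(i)}=\{x\in D:x_i\ge3M/4\}$ has the same size $Q\ge(M/4)^{L-1}/(L-1)!$. Put $\varepsilon=4L/Q$, which is less than $1$ for large $M$.

By Chebyshev's inequality, a given interval of length $\varepsilon$ contains no $U_x$ with $x\in D^{(i)}$ with probability at most $1/(Q\varepsilon)=1/(4L)$. Call $\theta$ good if, for every $i$, both $(0,\varepsilon)$ and $(1-\varepsilon,1)$ contain such a $U_x$. The good points have volume at least $1/2$.

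Suppose that $\theta$ is good and that $\theta$ and $\theta+h$ lie in the same piece of the cube. Choose $i$ with $|h_i|=\|h\|_\infty$. For $x\in D^{(i)}$, the number $h\cdot x$ has the sign of $h_i$, and $|h\cdot x|\ge M|h_i|/2$. Take $x\in D^{(i)}$ with $U_x>1-\varepsilon$ if $h_i>0$, and with $U_x<\varepsilon$ otherwise. No integer lies between $\theta\cdot x$ and $(\theta+h)\cdot x$, so $|h\cdot x|<\varepsilon$. Hence $\|h\|_\infty<2\varepsilon/M$.

Every piece that contains a good point therefore has volume at most $(4\varepsilon/M)^L$. It follows that
$$M\rho_L\ge\frac12\Bigl(\frac{MQ}{16L}\Bigr)^L,$$
and the right side is at least a positive multiple of $M^{L^2}$. ∎

## 8 Conclusions

We determined the ML degree of the two-component multinomial mixture for all numbers of categories and trials, together with its order of growth in $M$. The formula is in closed form for binomial mixtures and for symmetric matrices of rank two or corank one. When $L,M\ge3$ it involves the region counts $\rho_j$ and $\beta_j$, for which we have finite sums but no closed form. Mixtures with three or more components remain open, because their probabilities no longer vanish along subgroups of a torus.

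## References

[1] T. Watanabe and S. Watanabe. Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv preprint, March 2022.

[2] F. Catanese, S. Hoşten, A. Khetan and B. Sturmfels. The maximum likelihood degree. *Amer. J. Math.* 128, 2006.

[3] S. Hoşten, A. Khetan and B. Sturmfels. Solving the likelihood equations. *Found. Comput. Math.* 5, 2005.

[4] B. Sturmfels. Open problems in algebraic statistics. arXiv:0707.4558, 2007.

[5] J. Hauenstein, J. I. Rodriguez and B. Sturmfels. Maximum likelihood for matrices with rank constraints. *J. Algebr. Stat.* 5, 2014.

[6] B. Sturmfels and S. Telen. Likelihood equations and scattering amplitudes. *Algebr. Stat.* 12, 2021.

[7] J. I. Rodriguez and B. Wang. The maximum likelihood degree of mixtures of independence models. *SIAM J. Appl. Algebra Geom.* 1, 2017.

[8] J. Draisma and J. I. Rodriguez. Maximum likelihood duality for determinantal varieties. *Int. Math. Res. Not.*, 2014.

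[9] J. Huh. The maximum likelihood degree of a very affine variety. *Compos. Math.* 149, 2013.

[10] J. Franecki and M. Kapranov. The Gauss map and a noncompact Riemann–Roch formula for constructible sheaves on semiabelian varieties. *Duke Math. J.* 104, 2000.

[11] J. I. Rodriguez and B. Wang. Computing Euler obstruction functions using maximum likelihood degrees. *Int. Math. Res. Not.*, 2020.

[12] R. MacPherson. Chern classes for singular algebraic varieties. *Ann. of Math.* 100, 1974.

[13] J.-P. Brasselet, D. T. Lê and J. Seade. Euler obstruction and indices of vector fields. *Topology* 39, 2000.

[14] A. G. Khovanskii. Newton polyhedra and the genus of complete intersections. *Funct. Anal. Appl.* 12, 1978.

[15] T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.* 154, 1975.

[16] M. Michałek, L. Oeding and P. Zwiernik. Secant cumulants and toric geometry. *Int. Math. Res. Not.*, 2015.

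[17] M. A. Khadam, M. Michałek and P. Zwiernik. Secant varieties of toric varieties arising from simplicial complexes. *Linear Algebra Appl.* 588, 2020.

[18] R. Ehrenborg, M. Readdy and M. Slone. Affine and toric hyperplane arrangements. *Discrete Comput. Geom.* 41, 2009.

[19] F. Mignosi. On the number of factors of Sturmian words. *Theoret. Comput. Sci.* 82, 1991.

[20] Y. Matsui and K. Takeuchi. A geometric degree formula for $A$-discriminants and Euler obstructions of toric varieties. *Adv. Math.* 226, 2011.
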